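\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}

\begin{document}

\title{Phase diagrams of the multidimensional threshold Ornstein-Uhlenbeck process and non-testability of its ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A scalar threshold Ornstein-Uhlenbeck process is ergodic, null recurrent or transient according to the signs of four drift coefficients, whatever its volatility. We determine what becomes of this rule in higher dimension. Fix the drift and let the volatility $\sigma$ vary. We prove that two disjoint subsets of $(0,\infty)$ are the sets of ergodic and of transient volatilities of some threshold Ornstein-Uhlenbeck process if and only if both are $F_\sigma$ sets. Two thresholds and dimension 36 suffice, and no Borel drift of linear growth produces any other pair. For instance, there is a piecewise affine drift for which the process is ergodic exactly when $\sigma$ is rational. We deduce that ergodicity admits no consistent test, from continuous or from discrete observations.
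\end{abstract}

\bigskip
\noindent\textbf{AMS 2020:} primary: 60J60; secondary: 62M02; 60H10; 93E15.

\section{Introduction}

Let $W$ be a Brownian motion in $\RR^n$ and let $\sigma>0$. The object of this paper is the diffusion
\begin{equation}\label{eq:sde}
X_t=X_0+\sigma W_t+\int_0^t \fb(X_s)\vd s,\qquad t\ge0,
\end{equation}
with a drift that is affine between consecutive thresholds of the first coordinate,
\begin{equation}\label{eq:drift}
\fb(x)=\sum_{j=0}^d \ind{I_j}(x^1)\,(b_j-a_jx),\qquad b_j\in\RR^n,\quad a_j\in\RR^{n\times n}.
\end{equation}
Here $I_0=(-\infty,r_1)$, $I_1=[r_1,r_2),\dots,I_d=[r_d,\infty)$. We call $X$ a \emph{threshold Ornstein-Uhlenbeck} (OU) process.

For $n=1$, Mazzonetto and Pigato \cite{MP} prove asymptotic normality of the drift estimators, from continuous and from discrete observations, when $X$ is ergodic. They show that this is the case precisely when
\begin{equation}\label{eq:scalar}
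[\,a_0>0\text{ or }(a_0=0,\ b_0>0)\,]\quad\text{and}\quad[\,a_d>0\text{ or }(a_d=0,\ b_d<0)\,].
\end{equation}
Allowing $b_0=0$ and $b_d=0$ gives the criterion for recurrence. Thus the \emph{regime} of $X$ (ergodic, null recurrent or transient) is given by finitely many inequalities, which involve neither the inner regions nor the volatility. To use such a theory for several interacting quantities, one needs to know what replaces \eqref{eq:scalar} when $n>1$, or at least to be able to check ergodicity on the data.

We give a complete description of how the regime can depend on the volatility. For a fixed drift, let $\cE$ and $\cT$ be the sets of $\sigma$ for which $X$ is ergodic, respectively transient. A continuity argument shows that both are $F_\sigma$ sets, that is, countable unions of closed sets. Our main result is that \emph{there is no other constraint} (Theorem~\ref{th:main}). Every pair of disjoint $F_\sigma$ sets occurs in one explicit family with $n=36$ and $d=2$, whose members differ only through four frequencies in the middle region. In one member the process is ergodic if $\sigma\in\QQ$, transient if $\sigma-\sqrt2\in\QQ$, and null recurrent otherwise.

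Ergodicity cannot be checked on the data either. No test of it is consistent, even pointwise, and even if the drift is known and $\sigma$ is the only unknown parameter (Theorem~\ref{th:test}).

\paragraph{Literature review.}
Inference for ergodic scalar threshold diffusions is developed in \cite{Ku,SC,MP}. The limit laws change in the other regimes \cite{LP}. Complete ergodicity criteria are classical for scalar models of order one \cite{CPTW,SBT}. Beyond these, the available criteria are sufficient conditions or concern special classes: see \cite{STB} for continuous-time threshold ARMA processes, \cite{DG} for the piecewise OU processes of queueing theory, and \cite{BC,DMW} for threshold autoregressions. A common approach, going back to \cite{CT}, reads stability from the noiseless \emph{skeleton}. In Theorem~\ref{th:main} the skeleton is fixed.

Noise is known to be able to change stability \cite{Sch,CP,HM}. The closest result we know is that of Lawley, Mattingly and Reed \cite{LMR}. They build randomly switched linear equations with an arbitrarily large finite number of stability transitions as the switching rate varies, in a dimension that grows with this number. We are not aware of an earlier characterization of the possible sets of stable noise levels, even for unrestricted drifts. A different obstruction to stability criteria is algorithmic undecidability, proved for constrained random walks, queueing networks and signed Hawkes processes in \cite{Ga,GK,BK}. There the model changes with the program it encodes. Our argument uses no computability theory.

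Several ideas in the proof come from elsewhere. That a sequence of tests can recognize rational parameters, and more generally separate disjoint $F_\sigma$ sets, is due to Cover \cite{Co} and Dembo and Peres \cite{DP}. The link between signs of exponential polynomials and Diophantine approximation is used in \cite{OW}. Drift conditions over state-dependent horizons appear in \cite{MT94}, and the Baire category obstruction to consistency in \cite{LS}. What we add is a piecewise affine diffusion that carries out such a sequence of tests on its own volatility.

\paragraph{Outline.}
Section~\ref{sec:main} states the classification and defines the family that realizes it. Section~\ref{sec:test} concerns testing. Both theorems are proved in Appendix~\ref{sec:proofs}, using two probabilistic estimates established in Appendix~\ref{sec:est}.

\section{Phase diagrams}\label{sec:main}

\subsection{Classification}

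For a Borel drift $\fb$ of linear growth, \eqref{eq:sde} has a unique strong solution \cite{Ve}, which is ergodic, null recurrent or transient (see Section~\ref{sec:regimes}). Let $\cE(\fb)$ and $\cT(\fb)$ be the sets of $\sigma\in(0,\infty)$ for which it is ergodic, respectively transient.

\begin{theorem}\label{th:main}
\begin{enumerate}[i)]
\item In every dimension and for every Borel drift $\fb$ of linear growth, $\cE(\fb)$ and $\cT(\fb)$ are disjoint $F_\sigma$ sets.
\end{enumerate}
Conversely, let $\cE,\cT\subset(0,\infty)$ be disjoint $F_\sigma$ sets.
\begin{enumerate}[i)]
\setcounter{enumi}{1}
\item For every $n\ge36$ there is a drift \eqref{eq:drift} with two thresholds such that $\cE(\fb)=\cE$ and $\cT(\fb)=\cT$.
\item For $n=36$ one can take $\fb=\fb_\xi$ in the family \eqref{eq:model} below, and the suitable parameters $\xi$ are dense in $[0,1]^4$.
\end{enumerate}
\end{theorem}

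\begin{remark}
Open, closed and countable sets are $F_\sigma$. Hence $X$ can be transient on a Cantor set of volatilities and ergodic elsewhere, or ergodic at a single volatility and transient at all others. By i), threshold OU processes already display every phase diagram that \eqref{eq:sde} can have with a Borel drift of linear growth.
\end{remark}

\subsection{A universal family}

Put $N_j=2^{3^j}$ and $\omega=\sum_{j\ge1}1/N_j$. For $\xi=(\alpha,\beta,\gamma_0,\gamma_1)\in[0,1]^4$ define
\begin{equation}\label{eq:Fg}
\begin{split}
F_\theta(\tau)&=\theta^2-2\theta\sin(2\pi\alpha\tau)+2\cos(2\pi\beta\tau)+\Pi(\tau),
\qquad \Pi(\tau)=\pi^{-2}\tau^4\sin^2(\pi\omega\tau),\\
g(\tau)&=\sin^2(\pi\tau)+\sin^2(\pi\gamma_0\tau)\sin^2(\pi\gamma_1\tau).
\end{split}
\end{equation}
Note that $F_\theta\ge\Pi-3$ and that $\sqrt g$ is Lipschitz, uniformly in $\xi$.

Let $\varphi(\tau)$ be the row vector of the 29 functions
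\begin{gather*}
\tau^k,\quad \tau^k\cos(2\pi\omega\tau),\quad \tau^k\sin(2\pi\omega\tau)\qquad(0\le k\le4),\\
\cos(2\pi f\tau),\quad\sin(2\pi f\tau)\qquad(f=\alpha,\ \beta,\ 1,\ \gamma_0,\ \gamma_1,\ \gamma_0+\gamma_1,\ \gamma_0-\gamma_1).
\end{gather*}
Differentiation gives $\varphi'=\varphi G$ for a block diagonal matrix $G$ that is affine in $\xi$. Thus $\varphi(\tau)=\varphi(0)e^{\tau G}$, and $|e^{\tau G}|\le C(1+\tau)^4$ for $\tau\ge0$, uniformly in $\xi$. Expanding \eqref{eq:Fg}, we find column vectors $v_0,\dots,v_3$, independent of $\xi$, such that
\[
F_\theta(\tau)=\varphi(\tau)(v_0+\theta v_1+\theta^2v_2),\qquad g(\tau)=\varphi(\tau)v_3 .
\]

The state is $X=(Z,S,V)\in\RR\times\RR^6\times\RR^{29}$ and the thresholds are $r_1=0$, $r_2=1$. Write $\chi_j=\ind{I_j}(Z)$, $\chi_+=\chi_1+\chi_2$, and
\[
H=\varphi(0)V,\qquad U=S^{2,0}v_0+S^{2,1}v_1+S^{2,2}v_2+S^{3,0}v_3 .
\]
The drift $\fb_\xi$ has the following components:
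\begin{equation}\label{eq:model}
\begin{aligned}
Z&:\ 1-Z+\chi_0H, & V&:\ \chi_1GV+20\chi_2(U-V)-\chi_0V,\\
S^{1,0}&:\ \chi_+-\chi_0S^{1,0}, & S^{1,1}&:\ \chi_2-\chi_0S^{1,1},\\
S^{2,0}&:\ \chi_+S^{1,0}-\chi_0S^{2,0},\qquad & S^{2,1}&:\ \chi_+S^{1,1}-\chi_0S^{2,1},\\
S^{2,2}&:\ \chi_2S^{1,1}-\chi_0S^{2,2}, & S^{3,0}&:\ \chi_+S^{2,0}-\chi_0S^{3,0}.
\end{aligned}
\end{equation}
It is of the form \eqref{eq:drift}, and only the matrix $a_1$ depends on $\xi$. Finally, set
\begin{equation}\label{eq:theta}
\theta=\theta(\sigma)=\frac{\int_1^\infty e^{-(z-1)^2/\sigma^2}\vd z}{\int_0^\infty e^{-(z-1)^2/\sigma^2}\vd z}=\frac1{1+\operatorname{erf}(1/\sigma)} .
\end{equation}
This is a homeomorphism from $(0,\infty)$ onto $(1/2,1)$.

\begin{remark}[The mechanism]
The coordinate $Z$ is a Vasicek process that receives a push $H$ when negative. While $H$ is large and positive, $Z$ is in effect reflected at $0$ and spends a fraction $\theta$ of the time above $1$. Then $S^{k,i}_t\approx\theta^it^k/k!$, so the process estimates its own volatility as it escapes. The vector $V$ relaxes to $U$ in $I_2$ and follows the flow of $G$ in $I_1$. After a long stay in $I_2$ and then a stay of length $\tau$ in $I_1$,
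\[
H_t\approx \tfrac12t^2F_\theta(\tau)+\tfrac16t^3g(\tau).
\]
If this is negative when $Z$ reaches $0$, then $Z$ is thrown deep into $I_0$, where the other coordinates contract. We choose $\xi$ so that this can happen only for $\tau$ near a sparse set of integers. At each of them, $F_\theta$ tests whether $\theta$ lies in a prescribed interval, and $g$ fixes the time at which the test expires.
\end{remark}

\begin{remark}
The family is special, and we make no claim about typical coefficients in \eqref{eq:drift}. We do not know the least dimension in which ii) holds, nor whether one threshold is enough.
\end{remark}

\section{Testing for ergodicity}\label{sec:test}

Let $X_0=0$. A \emph{test} is a measurable $[0,1]$-valued function of the observations. A sequence of tests $\phi_N$ is \emph{consistent} if $\EE\phi_N\to1$ at each parameter value for which $X$ is ergodic, and $\EE\phi_N\to0$ at each other value. No uniformity and no rate are required.

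\begin{theorem}\label{th:test}
Consider \eqref{eq:sde} with drift $\fb_\xi$.
\begin{enumerate}[i)]
\item Let $\sigma>0$ be known and $\xi\in[0,1]^4$ unknown. For any finite horizons $T_N$, no sequence of tests based on $(X_t)_{t\le T_N}$ is consistent.
\item There is $\xi$ with the following property. Let $\xi$ be known and $\sigma$ unknown. For any deterministic grids $0<t^N_1<\dots<t^N_N$, no sequence of tests based on $(X_{t^N_1},\dots,X_{t^N_N})$ is consistent.
\end{enumerate}
\end{theorem}

Item ii) covers in particular the high-frequency, long-time sampling schemes of \cite{MP}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The regimes of the process}\label{sec:regimes}

For a Borel drift of linear growth, the solution of \eqref{eq:sde} is strong Feller and its transition probabilities are equivalent to Lebesgue measure. We use the following classical facts \cite{Kh,Bh,MT93}.
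\begin{enumerate}
\item[(P1)] Either $X$ is \emph{recurrent}: from every starting point it a.s.\ spends infinite time in every ball. Or it is \emph{transient}: from every starting point $|X_t|\to\infty$ a.s., and the expected time in every ball is finite.
\item[(P2)] A recurrent process is \emph{ergodic} if it has an invariant probability and \emph{null recurrent} otherwise. For a ball $B$, the average $t^{-1}\int_0^t\PP_x(X_s\in B)\vd s$ tends to a positive limit if $X$ is ergodic, and to $0$ in the other two regimes.
\item[(P3)] If the expected hitting time of some compact set is locally bounded in the starting point, then $X$ is ergodic.
\end{enumerate}

\begin{lemma}\label{lem:cont}
Let $X_0=0$ and $T<\infty$. The law of $(X_t/\sigma)_{t\le T}$ is continuous in total variation as a function of $\sigma$, for any fixed Borel drift of linear growth. For the drifts $\fb_\xi$ and fixed $\sigma$, it is continuous in total variation as a function of $\xi$.
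\end{lemma}

\begin{proof}
The process $X/\sigma$ has unit volatility and drift $\fb^\sigma(x)=\fb(\sigma x)/\sigma$. By Girsanov's theorem for drifts of linear growth, its density with respect to Wiener measure is
\[
\exp\Big(\int_0^T\fb^\sigma(W_s)\cdot\mathrm{d}W_s-\frac12\int_0^T|\fb^\sigma(W_s)|^2\vd s\Big).
\]
As $\sigma'\to\sigma$, the functions $\fb^{\sigma'}$ converge to $\fb^\sigma$ locally in Lebesgue measure, under a common linear bound. Hence $\EE\int_0^T|\fb^{\sigma'}-\fb^\sigma|^2(W_s)\vd s\to0$. The densities converge in probability, and so in $L^1$ by Scheff\'e's lemma. The argument for $\xi$ is the same.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}[Proof of Item i)]
By Lemma~\ref{lem:cont}, $\Gamma_t(\sigma)=\int_0^t\PP_0(|X_s|<\sigma)\vd s$ is continuous in $\sigma$. By (P1) and (P2),
\[
\cT(\fb)=\bigcup_{k\ge1}\bigcap_{t\ge0}\{\Gamma_t\le k\},\qquad
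\cE(\fb)=\bigcup_{k\ge1}\bigcap_{t\ge k}\{\Gamma_t\ge t/k\}.\qedhere
\]
\end{proof}

From now on the drift is $\fb_\xi$ and $\theta=\theta(\sigma)$. We measure the size of $x=(z,s,v)$ by
\[
[x]=\max\big\{|z|^{1/4},\ \max_{k,i}|s^{k,i}|^{1/k},\ |v|^{1/3}\big\}.
\]
Let $x(t)$ be the state with $Z=0$, $S^{k,i}=\theta^it^k/k!$ and $V=U$. Then $x(0)=0$, and $[x(t)]\le Ct$ for $t\ge1$. Given $\sigma$ and $\xi$, call an integer $T\ge2$ \emph{safe} if
\begin{equation}\label{eq:safe}
\text{no integer $q\in[0,\log^7T]$ satisfies both $F_\theta(q)\le T^{-1/5}$ and $g(q)\le T^{-1/3}$.}
\end{equation}
The next two lemmas are proved in Appendix~\ref{sec:est}.

\begin{lemma}[Escape]\label{lem:escape}
Fix $\sigma$ and $\xi$. Let $t_0$ be a sufficiently large integer, and let $t_1>t_0$ be an integer or $\infty$. If all integers in $[t_0,t_1]$ are safe and $|x-x(t_0)|\le1$, then
\[
\PP_x\big(|X_t|\ge(t_0+t)/4\ \text{ for all }t\le t_1-t_0\big)\ge1/2 .
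\]
\end{lemma}

\begin{lemma}[Collapse]\label{lem:collapse}
For every $L\ge1$ there is $\rho_*(L)\ge1$ with the following property. Let $\sigma\in[1/L,L]$, $\xi\in[0,1]^4$ and $[x]=\rho\ge\rho_*(L)$. Suppose that some integer $q\in[1,L]$ satisfies $F_\theta(q)\le-1/L$ and $g(q)\le\rho^{-3}$. Then
\[
\EE_x\big([X_\zeta]^2+\zeta\big)\le\rho^2,\qquad\text{where }\ \zeta=\rho^{100/99}\wedge\inf\{t:[X_t]\le\rho/2\}.
\]
\end{lemma}

We also need a topological lemma and an arithmetic one.

\begin{lemma}\label{lem:sets}
Let $E,E'\subset(1/2,1)$ be disjoint $F_\sigma$ sets. There are compact sets $K_m,K'_m\subset[1/2,1]$, $m\ge1$, with $K_m\cap K_m'=\emptyset$, such that:
each point of $E$ lies in $K_m$ for all large $m$; each point of $E'$ lies in $K'_m$ for all large $m$; and each other point of $(1/2,1)$ lies in infinitely many $K_m$ and in infinitely many $K'_m$.
\end{lemma}

\begin{proof}
Write $E$ and $E'$ as increasing unions of compact sets $E_k$ and $E'_k$. On $[1/2,1]$ let $d_k$ be the distance to $E'_k\cup\{0\}$. Enumerate the pairs $(k,i)$ of positive integers by $l\ge1$, and put
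\[
C_l=\{2^{-i}\le d_k\le2^{1-i}\}\ \subset\ O_l=\{2^{-i-1}<d_k<2^{2-i}\}.
\]
A point outside $E'$ has $0<d_k\le1$ for all $k$, so it lies in infinitely many $C_l$. A point of $E'$ has $d_k=0$ for large $k$, so it lies in finitely many $O_l$. Take $K_{2l}=E_l\cup C_l$ and $K'_{2l}=E'_l\setminus O_l$. Define the pairs of odd index in the same way, with primed and unprimed sets exchanged.
\end{proof}

\begin{lemma}\label{lem:arith}
For all large integers $q\notin\{N_j:j\ge1\}$ we have $\Pi(q)\ge4$. Moreover, for any sequences $y_j,y'_j\in[-1,1]$ there are $\alpha,\beta\in[0,1]$ such that, with an absolute constant $C_0$,
\[
\big|F_\theta(N_j)-(\theta^2-2\theta y_j+2y'_j+1)\big|\le C_0N_j^{-2}\qquad(j\ge1,\ 0\le\theta\le1).
\]
\end{lemma}

\begin{proof}
Write $\omega=p_j/N_j+\epsilon_j$, with $p_j$ odd and $\epsilon_j=N_j^{-3}(1+O(N_j^{-6}))$. Given a large integer $q$, choose $j$ with $N_{j-1}^2/3<q\le N_j^2/3$. Then $q\epsilon_j\le1/(2N_j)$. If $N_j\nmid q$, the distance from $q\omega$ to the integers is at least $1/(2N_j)\ge\frac12(3q)^{-3/2}$, so $\Pi(q)\ge cq$. If $q=kN_j$, that distance is $q\epsilon_j$, so $\Pi(q)=k^6(1+O(N_j^{-2}))$. This proves the first claim, and also $\Pi(N_j)=1+O(N_j^{-2})$.

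Next choose successively $\alpha_j$ with $\sin(2\pi\alpha_jN_j)=y_j$ and $|\alpha_{j+1}-\alpha_j|\le1/(2N_{j+1})$. The limit $\alpha$ satisfies $N_j|\alpha-\alpha_j|\le N_j/N_{j+1}=N_j^{-2}$, and we may reduce it modulo $1$. The choice of $\beta$ is the same, with the cosine and $y'_j$.
\end{proof}

\begin{proof}[Proof of Items ii) and iii)]
By the occupation criteria in (P1) and (P2), adding independent coordinates with drift $-x$ does not change the regime. So it suffices to prove iii).

For $R\ge1$ there is $\lambda(R)\in[1,\infty)$ such that
\begin{equation}\label{eq:lambda}
\PP_x(|X_1-y|\le1)\ge1/\lambda(R),\qquad\EE_x\big([X_1]^2\big)\le\lambda(R)
\end{equation}
for all $\sigma\in[1/R,R]$, $\xi\in[0,1]^4$ and $[x],[y]\le R$. Indeed the drifts obey a common linear bound. This gives the moment estimate, and the lower bound follows from Girsanov's theorem on a tube around the segment from $x$ to $y$. Neither $\lambda$ nor $\rho_*$ depends on $\xi$, so we may use both to construct $\xi$.

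\emph{Step 1 (Choice of $\xi$).}
Apply Lemma~\ref{lem:sets} to $E=\theta(\cE)$ and $E'=\theta(\cT)$. Choose $\delta_m\in(0,1/4]$ with $\operatorname{dist}(K_m,K'_m)\ge4\delta_m$, and a finite $\delta_m$-net $Y_m\subset K_m$ of $K_m$. Start with $u_1=\rho_0=1$ and $M_0=2$. For $m=1,2,\dots$ make the following choices, in this order.
\begin{enumerate}
\item Attach distinct indices $j$ to the points $y\in Y_m$, with $N_j>u_m$ and $N_j^{-1}+C_0N_j^{-2}\le\delta_m^2$. Put $y_j=y$ and $2y'_j=y^2-4\delta_m^2-1$. These numbers $N_j$ form the \emph{block} $B_m$. Let $L_m$ exceed $m$, $u_m$, $\delta_m^{-2}$ and all elements of $B_m$.
\item Choose $\rho_m\ge\max\{L_m,\ \rho_*(L_m),\ 2\rho_{m-1},\ m\lambda(\rho_{m-1})\}$.
\item Choose a power of two $M_m\ge\max\{M_{m-1}^2,7\rho_m^3\}$, and put $t_m=M_m^{13}$.
\item Choose an integer $u_{m+1}\ge t_m+m\lambda(t_m^2)$.
\end{enumerate}
Put $y_j=y'_j=0$ at the unused indices, take $\alpha,\beta$ from Lemma~\ref{lem:arith}, and let
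\[
\gamma_i=\sum_{m\ge1,\ m\equiv i\ (\mathrm{mod}\ 2)}M_m^{-1},\qquad i=0,1.
\]
Both $\gamma_i$ are irrational, since their binary expansions are infinite and have unbounded gaps. We claim the following, for $\theta\in(1/2,1)$.
\begin{enumerate}
\item[(C1)] $F_\theta(0)\ge2$, $g(q)>0$ for every integer $q\ge1$, and $F_\theta(q)\ge1/2$ for all large integers $q$ outside the blocks.
\item[(C2)] For large $m$ and $q\in B_m$ we have $M_{m+1}^{-4}\le g(q)\le\rho_{m+1}^{-3}$.
\item[(C3)] For large $m$: if $\theta\in K_m$, then $F_\theta(q)\le-1/L_m$ for some $q\in B_m$; if $\theta\in K'_m$, then $F_\theta(q)\ge1/q$ for all $q\in B_m$.
\end{enumerate}
Property (C1) follows from irrationality, Lemma~\ref{lem:arith} and $F_\theta\ge\Pi-3$. For (C2), note that $q\in B_m$ is a power of two divisible by $M_1,\dots,M_{m-1}$. Modulo $1$, one of $q\gamma_0,q\gamma_1$ therefore lies in $[q/M_m,2q/M_m]$ and the other in $[q/M_{m+1},2q/M_{m+1}]$. Both intervals are contained in $(0,1/2]$, where $2y\le\sin(\pi y)\le\pi y$. With $q\le\rho_{m+1}$ this gives (C2). For (C3), if $q\in B_m$ is attached to $y$, then $F_\theta(q)$ is within $\delta_m^2$ of $(\theta-y)^2-4\delta_m^2$.

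Adding dyadic rationals to the coordinates of $\xi$ keeps the $\gamma_i$ irrational, and leaves $F_\theta(N_j)$ and $g(N_j)$ unchanged for large $j$. Hence (C1)--(C3) hold for a dense set of $\xi\in[0,1]^4$. Fix any such $\xi$, and fix $\sigma$.

\emph{Step 2 (Iteration of Lemma~\ref{lem:collapse}).}
Suppose that Lemma~\ref{lem:collapse} applies whenever $a<[x]<b$, where $1\le a<b\le\infty$. Restart the process at the successive stopping times that it provides, $0=\zeta_0<\zeta_1<\cdots$, until $[X_{\zeta_i}]\notin(a,b)$. The sequence $[X_{\zeta_i}]^2+\zeta_i$ is a nonnegative supermartingale, so the $\zeta_i$ are a.s.\ bounded. Each step halves the size or lasts at least one unit of time, so the procedure ends, at a time $\hat\zeta$. By Fatou's lemma,
\begin{equation}\label{eq:iter}
[X_{\hat\zeta}]\notin(a,b)\quad\text{and}\quad\EE_x\big([X_{\hat\zeta}]^2+\hat\zeta\big)\le[x]^2\qquad\text{for every }x.
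\end{equation}
If $m$ is large and $\theta\in K_m$, then by (C2) and (C3) Lemma~\ref{lem:collapse} applies with $L=L_m$ for $\rho_m\le[x]\le\rho_{m+1}$.

\emph{Step 3 (The case $\sigma\in\cE$).}
Here $\theta\in K_m$ for all large $m$. So \eqref{eq:iter} holds with $b=\infty$ and some finite $a$, and $X$ is ergodic by (P3).

\emph{Step 4 (The case $\sigma\in\cT$).}
For any $\sigma$, (C1) shows that when $T$ is large, \eqref{eq:safe} can be violated neither by an integer outside the blocks nor by an element of finitely many given blocks. By (C3) it cannot be violated by an element of a later block $B_m$ with $\theta\in K'_m$, because $\log^{-7}T>T^{-1/5}$.

If $\sigma\in\cT$, then $\theta\in K'_m$ for all large $m$, so every large $T$ is safe. By Lemma~\ref{lem:escape}, $|X_t|\to\infty$ with positive probability from some starting point. Hence $X$ is transient.

\emph{Step 5 (The case $\sigma\notin\cE\cup\cT$).}
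Let $B$ be the closed unit ball, and let $p(x)$ be the probability of never entering $B$ from $x$. Take a large $m$ with $\theta\in K_m$, and put $\bar p=\sup_{[x]\le\rho_m}p(x)$ and $\lambda=\lambda(\rho_m)$. By \eqref{eq:iter} with $(a,b)=(\rho_m,\rho_{m+1})$, we have $p(y)\le\bar p+[y]^2/\rho_{m+1}^2$ for all $y$. The Markov property at time $1$ and \eqref{eq:lambda} give
\[
\bar p\le(1-1/\lambda)\bar p+\lambda/\rho_{m+1}^2,\qquad\text{so}\qquad\bar p\le\lambda^2/\rho_{m+1}^2\le m^{-2}.
\]
There are infinitely many such $m$, so $p\equiv0$. Thus $X$ visits $B$ at arbitrarily late times, and it is recurrent.

Now take a large $m$ with $\theta\in K'_m$, and an integer $T\in[t_m,u_{m+1}]$. The elements of the blocks after $B_m$ exceed $T$. Apart from a fixed finite set, the elements of the blocks before $B_m$ satisfy $g(q)\ge M_m^{-4}>T^{-1/3}$, by (C2). With the first paragraph of Step 4, this shows that $T$ is safe.

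Let $\kappa$ be the least integer $k\ge1$ with $X_k\in B$. We use \eqref{eq:lambda} with $y=x(t_m)$ and then Lemma~\ref{lem:escape}, to get for $x\in B$
\[
\EE_x\kappa\ge\frac{u_{m+1}-t_m}{2\lambda(t_m^2)}\ge\frac m2 .
\]
Hence $\EE_x\kappa=\infty$ on $B$. An invariant probability $\mu$ would satisfy $\mu(B)>0$ and, by Kac's lemma, $\int_B\EE_x\kappa\,\mu(\mathrm{d}x)\le1$. So there is none, and $X$ is null recurrent.
\end{proof}

\subsection{Proof of Theorem~\ref{th:test}}

By Baire's theorem, a pointwise limit of continuous functions on a compact cube or interval has a point of continuity.

In i), the map $\xi\mapsto\EE\phi_N$ is continuous by Lemma~\ref{lem:cont}. By Theorem~\ref{th:main}.iii), the ergodic and the transient values of $\xi$ are both dense. The indicator of ergodicity is thus nowhere continuous, and it cannot be the limit.

In ii), choose $\xi$ with $\cE(\fb_\xi)=\QQ\cap(0,\infty)$. The observed vector divided by $\sigma$ has a Lebesgue density, which is $L^1$-continuous in $\sigma$ by Lemma~\ref{lem:cont}. Dilations act continuously on $L^1$, so $\sigma\mapsto\EE\phi_N$ is continuous. Its limit cannot be the indicator of $\QQ$. \qed

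\section{The escape and collapse estimates}\label{sec:est}

Throughout, $\sigma\in[1/L,L]$, $T$ is large and $\ell=\log^2T$. The positive constants $c,C$ and the meaning of ``large'' depend only on $L$. We write $f\lesssim f'$ for $|f|\le C\ell^Cf'$.

\subsection{Estimates along a trajectory}

For $j\in\{0,1,2,+\}$ let $Q^j_{s,t}=\int_s^t\chi_j(u)\vd u$ and $Q^j_t=Q^j_{0,t}$. Put $D_t=Q^2_t-\theta Q^+_t$ and
\[
\Omega_T=\Big\{|W_t|\le\ell\sqrt T\ \text{ and }\ |D_t-D_s|\le\ell\,(1+Q^+_{s,t})^{1/2}\ \text{ for all }0\le s\le t\le T\Big\}.
\]
Since the drift of $Z$ is negative above $1$,
\begin{equation}\label{eq:Zplus}
Z_t\le\max\{Z_0,1\}+2\sigma\sup_{s\le t}|W_s| .
\end{equation}

\begin{lemma}\label{lem:omega}
If $|Z_0|\le T^4$, then $\PP(\Omega_T^c)\le e^{-c\ell}$.
\end{lemma}

\begin{proof}
The bound on $W$ is a Gaussian tail estimate. Let $w(z)=e^{-(z-1)^2/\sigma^2}$. Define $\psi=0$ on $(-\infty,0]$ and
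\[
\psi'(z)=\frac2{\sigma^2w(z)}\int_z^\infty(\ind{\{y\ge1\}}-\theta)w(y)\vd y,\qquad z\ge0 .
\]
By \eqref{eq:theta}, $\psi'(0)=0$. So $\psi$ is $C^1$ and piecewise $C^2$, and $|\psi'(z)|\le C/(1+|z|)$. On $(0,\infty)\setminus\{1\}$ it solves $\frac{\sigma^2}2\psi''+(1-z)\psi'=\theta-\ind{\{z\ge1\}}$. The push $H$ acts only where $\psi'=0$, so It\^o's formula gives
\[
D_t=\psi(Z_0)-\psi(Z_t)+\mathcal M_t,\qquad\mathcal M_t=\sigma\int_0^t\psi'(Z_s)\vd W^1_s,\qquad\mathrm{d}\langle\mathcal M\rangle\le C\vd Q^+ .
\]
When the bound on $W$ holds, \eqref{eq:Zplus} gives $|\psi(Z_t)|\le C\log T$. Write $\mathcal M$ as a time change of a Brownian motion $\tilde W$. A union bound over integer times and unit intervals shows that, outside an event of probability $CT^2e^{-c\ell}$, we have $|\tilde W_u-\tilde W_{u'}|\le(1+|u-u'|)^{1/2}\log T$ for all $u,u'\le CT$. The claim follows.
\end{proof}

On $\Omega_T$ we have $\frac12Q^+_{s,t}\le\theta Q^+_{s,t}\le Q^2_{s,t}+\ell^2+\frac14(1+Q^+_{s,t})$. Therefore
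\begin{equation}\label{eq:wait}
Q^+_{s,t}\le4Q^2_{s,t}+5\ell^2\qquad(0\le s\le t\le T).
\end{equation}
The propagator of the equation for $V$ is $\Phi_{s,t}=e^{-Q^0_{s,t}-20Q^2_{s,t}}\,e^{Q^1_{s,t}G}$. By \eqref{eq:wait},
\begin{equation}\label{eq:Phi}
|\Phi_{s,t}|\le C(1+t-s)^4\exp\big(-(t-s-5\ell^2)^+\big).
\end{equation}
Define a probability measure on $[0,t]$ by
\[
\nu_t(\mathrm{d}s)=e^{-20Q^2_t}\delta_0(\mathrm{d}s)+20\chi_2(s)e^{-20Q^2_{s,t}}\vd s .
\]
Under $\nu_t$, the variable $Q^2_{s,t}$ is exponential with rate $20$, truncated at $Q^2_t$. So \eqref{eq:wait} yields
\begin{equation}\label{eq:tail}
\int_{\{s:\,Q^2_{s,t}\ge y\}}(1+Q^1_{s,t})^4\,\nu_t(\mathrm{d}s)\lesssim e^{-20y}\qquad(0\le y\le\ell).
\end{equation}

Given $t_0\ge0$, define the \emph{clocks} $c_0=1$ and, for $k=1,2,3$,
\[
c_k'=\chi_+c_{k-1}-\chi_0c_k,\qquad c_k(0)=t_0^k/k! .
\]
Each $e^{Q^0}c_k$ is nondecreasing, and by induction
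\begin{equation}\label{eq:clock}
e^{-Q^0_t}(t_0+Q^+_t)^k/k!\le c_k(t)\le(t_0+t)^k/k! .
\end{equation}

\begin{lemma}\label{lem:path}
Let $R\ge1$ and $[X_0-x(t_0)]\le R$. Put $\varepsilon_k(t)=T^{k-1/2}+e^{-Q^0_t}R(R+Q^+_t)^{k-1}$. On $\Omega_T$, for $0\le t\le T-t_0$,
\begin{gather}
S^{k,i}_t-\theta^ic_k(t)\lesssim\varepsilon_k(t),\qquad
V_t\lesssim c_2(t)+c_3(t)+\varepsilon_3(t)+R^3|\Phi_{0,t}|,\label{eq:SV}\\
H_t-\int e^{-Q^0_{s,t}}\Big(c_2(s)F_\theta(Q^1_{s,t})+S^{3,0}_s\,g(Q^1_{s,t})\Big)\nu_t(\mathrm{d}s)\lesssim\varepsilon_2(t)+R^3|\Phi_{0,t}|.\label{eq:H}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta^{k,i}=S^{k,i}-\theta^ic_k$ and $\Delta^{0,0}=0$. By \eqref{eq:model},
\[
\mathrm{d}\Delta^{k,i}=(\chi\Delta^{k-1,i'}-\chi_0\Delta^{k,i})\vd t+\sigma\vd W^{k,i}+\ind{\{i=k\}}\theta^{k-1}c_{k-1}\vd D,
\]
where $(\chi,i')=(\chi_2,i-1)$ if $i=k$, and $(\chi,i')=(\chi_+,i)$ otherwise. Multiply by $e^{Q^0}$ and integrate. If $f(0)=0$ and $w\ge0$ is nondecreasing, integration by parts gives $|\int_0^tw\vd f|\le2w(t)\sup_{s\le t}|f(s)|$. We apply this to the last two terms, with $w=e^{Q^0}$ and $w=e^{Q^0}c_{k-1}$, and obtain
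\[
\Delta^{k,i}_t\lesssim e^{-Q^0_t}R^k+T^{k-1/2}+\int_0^te^{-Q^0_{s,t}}|\Delta^{k-1,i'}_s|\vd Q^+_s .
\]
The bound on $S$ follows by induction on $k$.

By variation of constants,
\[
V_t=\int e^{-Q^0_{s,t}}e^{Q^1_{s,t}G}U_s\,\nu_t(\mathrm{d}s)+\Phi_{0,t}(V_0-U_0)+\sigma W^V_t+\sigma\int_0^t\Phi_{s,t}(\chi_1G-20\chi_2-\chi_0)W^V_s\vd s .
\]
The last two terms are $\lesssim\sqrt T$ by \eqref{eq:Phi}, and $|V_0-U_0|\le CR^3$. Insert the bound on $S$ in the first term. Since $e^{Q^0}c_k$ and $e^{Q^0}\varepsilon_k$ are nondecreasing, \eqref{eq:tail} with $y=0$ gives the bound on $V_t$. Multiplying by $\varphi(0)$, and keeping $S^{3,0}$ as it is, gives \eqref{eq:H}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

\emph{Step 1.} If $T$ is large and safe, then
\begin{equation}\label{eq:real}
F_\theta(\tau)+\sqrt T\,g(\tau)\ge T^{-1/4}\qquad\text{for all real }\tau\in[0,\ell^3].
\end{equation}
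Suppose that this fails at $\tau$. As $F_\theta\ge-3$, we get $g(\tau)\le4T^{-1/2}$. So the nearest integer $q$ satisfies $|\tau-q|\le T^{-1/4}$. Since $|F_\theta'(\tau)|\le C(1+\tau)^4$ and $\sqrt g$ is Lipschitz, it follows that $F_\theta(q)\le T^{-1/5}$ and $g(q)\le CT^{-1/2}$. This contradicts \eqref{eq:safe}.

\emph{Step 2.} By Lemma~\ref{lem:omega}, with probability at least $1/2$ the event $\Omega_T$ holds for all integers $T\ge t_0$. We work on this event. Let $t\le t_1-t_0$ be such that $Q^0_t\le1$, and apply Lemma~\ref{lem:path} with $R=1$ and $T=\lceil t_0+t\rceil$.

The error in \eqref{eq:H} is $\lesssim T^{3/2}$. If $t-s>\ell^3$, then $Q^2_{s,t}\ge\ell$ by \eqref{eq:wait}. By \eqref{eq:tail}, such $s$ contribute $\lesssim T^3e^{-20\ell}$ to the integral. If $t-s\le\ell^3$, then \eqref{eq:clock} and \eqref{eq:SV} give $c_2(s)\ge cT^2$ and $S^{3,0}_s\ge cT^3\ge\sqrt T\,c_2(s)$. Hence, by \eqref{eq:real},
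\begin{equation}\label{eq:push}
H_t\ge c\,(t_0+t)^{7/4}.
\end{equation}
In addition, $S^{1,0}_t\ge(t_0+t)/4$ by \eqref{eq:clock} and \eqref{eq:SV}.

\emph{Step 3.} It remains to show that $Q^0_t\le1$ implies $Q^0_t<1$ for $t\le t_1-t_0$. By continuity, Step 2 then applies to all such $t$. Let $T=2^it_0$ with $i\ge1$, and let $t'=t\wedge(T-t_0)$. The equation for $Z$ and \eqref{eq:Zplus} give
\[
\int_0^{t'}\chi_0H_s\vd s=Z_{t'}-Z_0-\sigma W^1_{t'}+\int_0^{t'}(Z_s-1)\vd s\le C\ell\,T^{3/2}.
\]
By \eqref{eq:push}, the set of $s\le t$ with $Z_s<0$ and $t_0+s\in[T/2,T]$ has measure at most $C\ell\,T^{-1/4}$. Summing over $i$ gives $Q^0_t\le t_0^{-1/5}<1$. \qed

\subsection{Proof of Lemma~\ref{lem:collapse}}

Put $T=\rho^{100/99}$, $h=\frac1{10}\log T$ and $\eta=T^{-0.51}$. We first describe a path of the first coordinate that causes a collapse.

\begin{lemma}\label{lem:trial}
Let $\mathrm{d}\bar Z=(1-\bar Z)\vd t+\sigma\vd W^1$ with $\bar Z_0=1$, and let $q\in[1,L]$. With probability at least $T^{-0.9}$ there are times $h\le s_1\le s_2\le s_3$ such that
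\begin{enumerate}
\item[(a)] $s_1\le\ell$, $\ s_2-s_1\le\eta$ and $s_3-s_2\in[q,q+\eta]$;
\item[(b)] $\bar Z\ge1$ on $[s_1-h,s_1]$, and $\bar Z<1$ on $[s_2,s_3+\eta]$;
\item[(c)] $s_3$ is the first zero of $\bar Z$, and $\bar Z<0$ on $[s_3+\eta/2,s_3+\eta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability at least $c$, we have $\bar Z>0$ on $[0,1]$ and $\bar Z_1\in[2,3]$. Let $s_1$ be the next visit to $1$. The process $e^s(\bar Z_{1+s}-1)$ is a Brownian motion run with the clock $\sigma^2(e^{2s}-1)/2$. So the conditional probability of $\{s_1>1+y\}$ lies between $ce^{-y}$ and $Ce^{-y}$, and that of $\{1+h\le s_1\le\ell\}$ is at least $cT^{-0.1}$.

For the rest of the path, which lasts at most $L+1$, we also require $\bar Z\in(-1,2)$. On such paths the density of the law of $\bar Z$ with respect to that of a Brownian motion of variance $\sigma^2$ is bounded below, by Girsanov's theorem and It\^o's formula. We may therefore compute with Brownian motion.

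By scaling, the level $1-\sqrt\eta$ is reached at a time $s_2\le s_1+\eta$ with probability at least $c$. The heat kernel of $(0,1)$ with absorption is comparable to $x(1-x)y(1-y)$, for times in compact subsets of $(0,\infty)$. Its normal derivative at $y=0$ gives the density of the time of exit through $0$. From $x=1-\sqrt\eta$, this density is thus at least $c\sqrt\eta$ on $[1,L+1]$. So the exit takes place through $0$, at a time $s_3\in s_2+[q,q+\eta]$, with probability at least $c\eta^{3/2}$. By scaling, the requirements on $[s_3,s_3+\eta]$ have probability at least $c$. The product is $cT^{-0.1}\eta^{3/2}=cT^{-0.865}$.
\end{proof}

We use Lemma~\ref{lem:path} with $t_0=0$ and $R=\rho=T^{0.99}$. For $s\le t\le T$ the clocks satisfy
\begin{equation}\label{eq:c2}
c_1(t)^2\le2c_2(t),\qquad c_3(t)\le Tc_2(t),\qquad c_2(t)\le e^{-Q^0_{s,t}}c_2(s)+(t-s)T .
\end{equation}
The first inequality holds because $(2c_2-c_1^2)'\ge-\chi_0(2c_2-c_1^2)$. The second follows from the monotonicity of $e^{Q^0}c_2$, and the third from $c_1\le T$.

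For $t\in[T/2,T]$, either $Q^+_t\ge T/4$ or $Q^0_t\ge T/4$. Using \eqref{eq:clock} in the first case, and \eqref{eq:Phi}, we get on $\Omega_T$
\begin{equation}\label{eq:eps}
\varepsilon_k(t)\le C\big(T^{k-1/2}+T^{-0.01}c_k(t)\big),\qquad R^3|\Phi_{0,t}|\le1\qquad(T/2\le t\le T).
\end{equation}
Let $\Omega'=\Omega_T\cap\{c_2>T^{1.9}\text{ on }[T/2,T]\}$.

\emph{Step 1 (The size is halved on $\Omega_T\setminus\Omega'$).}
Take $t\in[T/2,T]$ with $c_2(t)\le T^{1.9}$. By \eqref{eq:SV}, \eqref{eq:c2} and \eqref{eq:eps},
\[
S^{1,i}_t\lesssim T^{0.95},\qquad S^{2,i}_t\lesssim T^{1.9},\qquad|S^{3,0}_t|+|V_t|\lesssim T^{2.9}.
\]
Also $H\lesssim T^3$ on $[0,T]$, so the equation for $Z$ gives $Z_t\lesssim e^{-t}T^4+T^3$. Therefore $[X_t]\lesssim T^{0.97}$, and $[X_t]\le\rho/2$.

\emph{Step 2 (There are many trials on $\Omega'$).}
Let $[s,t]\subset[T/2,T]$ have length $\ell^3$. On $\Omega'$, the last inequality in \eqref{eq:c2} gives $Q^0_{s,t}\le\log T$, so $Q^+_{s,t}\ge\ell^3/2$. If $Z$ avoided the level $1$ on $[s,t]$, then $|D_t-D_s|$ would equal $\theta Q^+_{s,t}$ or $(1-\theta)Q^+_{s,t}$. Both are impossible on $\Omega_T$. So $Z$ visits $1$ in every such interval.

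Let $\varsigma_1$ be the first visit to $1$ after $T/2$, and $\varsigma_{i+1}$ the first one after $\varsigma_i+\ell^2$. On $\Omega'$ we have $\varsigma_i+\ell^2\le T$ for $i\le i_*=\lfloor T/(4\ell^3)\rfloor$. At each finite $\varsigma_i$, start a process $\bar Z$ from $1$, driven by the subsequent increments of $W^1$. Call the trial a \emph{success} if the event of Lemma~\ref{lem:trial} occurs. Its outcome is known by time $\varsigma_i+\ell^2/2$. By the strong Markov property, the probability that $i_*$ trials take place and all fail is at most $(1-T^{-0.9})^{i_*}\le e^{-\ell}$.

\emph{Step 3 (None of these trials succeeds on $\Omega'$).}
Suppose that one does, and let $s_1,s_2,s_3$ now denote the corresponding absolute times. Then $Z=\bar Z$ from the start of the trial until $s_3$. Consider $t\in[s_3,s_3+\eta]$ such that $Z<1$ on $[s_3,t)$. We estimate $H_t$ by \eqref{eq:H}. The measure $\nu_t$ is carried by $[0,s_2]$.

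If $s<s_1-h$, then $Q^2_{s,t}\ge h$. These $s$ have mass at most $e^{-20h}=T^{-2}$, and by \eqref{eq:tail} they contribute $\lesssim T$.

If $s\in[s_1-h,s_2]$, then $Q^1_{s,t}\in[q,q+3\eta]$. Hence
\[
F_\theta(Q^1_{s,t})\le-\frac1{2L},\qquad g(Q^1_{s,t})\le2g(q)+C\eta^2\le CT^{-1.02}.
\]
For these $s$, \eqref{eq:c2} gives $e^{-Q^0_{s,t}}c_2(s)\ge c_2(t)/2$. By \eqref{eq:SV}, \eqref{eq:c2} and \eqref{eq:eps}, we also have
\[
e^{-Q^0_{s,t}}S^{3,0}_s\lesssim c_3(t)+\varepsilon_3(t)\lesssim Tc_2(t).
\]
So the term with $F_\theta$ contributes at most $-c_2(t)/(5L)$, and the term with $g$ contributes $\lesssim T^{-0.02}c_2(t)$. The error in \eqref{eq:H} is $\lesssim T^{-0.01}c_2(t)$ by \eqref{eq:eps}. Altogether,
\[
H_t\le-\frac{c_2(t)}{6L}\le-T^{1.8}.
\]

Now $Z_t-\bar Z_t=\int_{s_3}^te^{-(t-s)}\chi_0H_s\vd s\le0$. Since $\bar Z<1$, the process $Z$ cannot reach $1$ on $[s_3,s_3+\eta]$, and the estimate on $H$ holds on this whole interval. On its second half $Z\le\bar Z<0$, so $\chi_0=1$ there. At $s_4=s_3+\eta$ we thus have
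\[
Z_{s_4}\le-\tfrac13\eta T^{1.8}\le-T,\qquad H_{s_4}\le0 .
\]
After $s_4$, and as long as $Z<0$, we have $\mathrm{d}H=-H\vd t+\sigma\varphi(0)\vd W^V$. This gives $H\le C\ell\sqrt T$, and then $Z_{s_4+s}\le-Te^{-s}+C\ell\sqrt T$. Hence $Z$ stays negative until $s_5=s_4+\frac13\log T$, which is less than $T$. In $I_0$ the clock $c_2$ decays at rate one, so $c_2(s_5)\le T^{2-1/3}<T^{1.9}$. This contradicts the definition of $\Omega'$.

\emph{Step 4 (Conclusion).}
By Steps 2 and 3, $\PP_x(\Omega')\le e^{-\ell}$. With Step 1 and Lemma~\ref{lem:omega}, this shows that $[X_\zeta]\le\rho/2$ outside an event of probability at most $e^{-c\ell}$.

On that event we use a crude bound, valid for every path. Let $\Xi=T+\sup_{t\le T}|W_t|$. Integrating \eqref{eq:model} and using $|\Phi_{s,t}|\le CT^4$, we obtain successively $|S^{k,i}|\le C\Xi^k$, $|V|\le C\Xi^8$ and $|Z|\le C\Xi^8$ on $[0,T]$. So $[X_\zeta]\le C\Xi^3$. By the Cauchy-Schwarz inequality,
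\[
\EE_x\big([X_\zeta]^2+\zeta\big)\le\rho^2/4+CT^6e^{-c\ell/2}+T\le\rho^2
\]
as soon as $\rho$ exceeds a constant depending only on $L$. \qed

\end{document}
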